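\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Deterministic lower bounds for second-order nonconvex optimization
in fixed dimension, with or without global searches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the $p$-th derivative of the objective is $\beta$-H\"older continuous, with
$p\geq2$, regularization methods find an $\epsilon$-approximate
second-order-necessary minimizer in $O(\epsilon^{-\nu})$ evaluations, where
$\nu=(p+\beta)/(p+\beta-2)$. Cartis, Gould and Toint showed, for $\beta=1$, that
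these methods can be this slow in every dimension. Their example does not cover
all algorithms, and in particular excludes global linesearches. We consider all
deterministic algorithms for unconstrained problems of fixed dimension $n$, and
let a single query reveal the objective and its derivatives on a whole
$m$-dimensional affine subspace. If $n-m>2\nu+2$, every such algorithm needs a
multiple of $\epsilon^{-\nu}$ queries in the worst case, even if only the
condition on the Hessian has to be met. If $1\leq n-m<2\nu+1$, a smaller
exponent is achievable. For Lipschitz Hessians, the $O(\epsilon^{-3})$ bound of
cubic regularization is thus optimal among deterministic methods for $n\geq9$,
and remains so for $n\geq10$ if exact global searches along lines, or along
polynomial curves of bounded degree, have unit cost. With ordinary evaluations,
its exponent is also optimal for $n=8$ and can be lowered for $n\leq6$; the case
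$n=7$ is left open. The hard functions are given by an explicit formula
involving superharmonic potentials.
\end{abstract}

\section{Introduction}

The worst-case cost of finding a point at which the gradient of a nonconvex
function has norm at most $\epsilon$ and its Hessian has no eigenvalue below
$-\epsilon$ has been studied for twenty years. Nesterov and Polyak \cite{NP06}
proved that cubic regularization needs $O(\epsilon^{-3})$ evaluations when the
Hessian is Lipschitz continuous, and this bound was shown in \cite{CGT12a} to be
sharp for cubic regularization. Building on the degree $p$ regularization
algorithm (AR$p$) of \cite{BGMST17}, Cartis, Gould and Toint \cite{CGT18}
obtained the bound $O(\epsilon^{-(p+\beta)/(p-q+\beta)})$ for approximate
minimizers of any order $q\leq p$ when the $p$-th derivative is $\beta$-H\"older
continuous. For $\beta=1$, they also gave a univariate example on which AR$p$
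attains this bound. They stress that their example is valid in every dimension,
and indicate that it extends to a wide class of methods. They also point out
\cite[Section~5.2]{CGT18} that it does not apply to a method which minimizes the
objective globally along lines.

Lower bounds that are not tied to a particular method have mostly been obtained
in a dimension which grows as $\epsilon$ decreases. This is so for the
first-order bounds of Carmon \emph{et al.}\ \cite{CDHS20}, for the second-order
bound of order $\epsilon^{-3}$ of Arjevani \emph{et al.}\ \cite{ACDFSS20}, and
for the recent stochastic bounds of \cite{Chen26}. In small fixed dimensions,
one can do better than local descent by surrounding a solution with evaluation
points \cite{Vav93,BM24,HZ23,ZSS26}. Where this advantage ends has lately been
clarified for first-order points of functions with Lipschitz gradients. Zhou,
Liu and Suzuki \cite{ZLS26} proved that steepest descent is optimal for
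$n\geq7$, and Ou, Paudice and Wang \cite{OPW26} proved that its exponent is
optimal for $n\geq6$ among randomized methods and for $n\geq4$ among
deterministic ones. These results do not give the larger exponents associated
with the curvature condition. We know of no published proof that those exponents
are optimal in some fixed dimension, with or without global searches.

\medskip\noindent
{\bf Contributions.} We examine how far the bound of \cite{CGT18} for $q=2$ can
be improved by deterministic algorithms on unconstrained problems. Let
$\nu=(p+\beta)/(p+\beta-2)$ be its exponent. We allow each query to reveal the
objective on a whole set of dimension $m$, so that $m=0$ corresponds to ordinary
evaluations, $m=1$ to global searches along lines or curves, and larger $m$ to
global subspace minimization. The answer is governed by the codimension $n-m$.
\begin{itemize}
\item If $n-m>2\nu+2$, every deterministic algorithm needs a multiple of
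$\epsilon^{-\nu}$ queries (Theorem~\ref{main-t}). Thus AR$p$, which only uses
ordinary evaluations, is optimal up to a factor independent of $\epsilon$. This
is our main result.
\item If $n-m=2\nu+2$, no exponent smaller than $\nu$ is possible
(Theorem~\ref{sub-t}).
\item If $1\leq n-m<2\nu+1$, the smaller exponent $1+(n-m-1)/(p+\beta)$ is
achievable with subspace queries (Theorem~\ref{upper-t}).
\end{itemize}
For given $p$ and $\beta$, this decides whether the exponent $\nu$ is optimal in
every integer codimension but one. For ordinary evaluations, we also obtain
lower bounds in the intermediate dimensions (Theorem~\ref{drift-t}).
Table~\ref{table} shows the outcome for Lipschitz Hessians.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccccc}
dimension $n$ & 3 & 4 & 5 & 6 & 7 & 8 & $\geq9$\\ \hline
lower exponent & $1$ & $3/2$ & $2$ & $7/3$ & $8/3$ & $3$ & $3$\\
upper exponent & $5/3$ & $2$ & $7/3$ & $8/3$ & $3$ & $3$ & $3$
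\end{tabular}
\caption{Exponents of $1/\epsilon$ for deterministic algorithms using ordinary
evaluations, with $p=2$ and $\beta=1$. For $n\leq8$, the lower bound holds with
every exponent smaller than that shown.}
\label{table}
\end{table}

Our lower bounds use a resisting oracle in the sense of Nemirovsky and Yudin
\cite{NY83}. As in the deterministic construction of \cite{OPW26}, the function
is modified only away from earlier queries. However, it is not built around a
hidden descent path. Each query is instead given a charge which grows with its
age, and the function is lowered wherever the potential of these charges is
small. The growth of the charges makes the function smooth, and the
superharmonicity of their potential gives it negative curvature.

Section~\ref{model-s} describes the problem and the algorithms considered.
Section~\ref{upper-s} gives the upper bound for small codimensions and
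Section~\ref{lower-s} the main lower bound. Intermediate dimensions are the
subject of Section~\ref{inter-s}, and Section~\ref{concl-s} lists what remains
open. Two computations are deferred to the appendix.

\medskip\noindent
{\bf Notation.} The symbol $\|\cdot\|$ stands for the Euclidean norm and the
norms it induces on tensors, $\lmin$ for the smallest eigenvalue, $\tr$ for the
trace and $e_n$ for the last coordinate vector. We fix an integer $p\geq2$ and
$\beta\in(0,1]$, and set
\[
r=p+\beta>2,\qquad \nu=\frac{r}{r-2}.
\]
The positive constants $c$ and $C$ may change from line to line. They depend only
on $n$, $p$, $\beta$ and the parameters $m$, $\Lambda$, $a$, $b$, $\kappa$
introduced below. They never depend on $\epsilon\in(0,1)$, on the number of
queries or on the algorithm.

\section{Second-order conditions and algorithms with global searches}
\label{model-s}

Let $\calC$ be the class of $p$ times continuously differentiable functions
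$f:\R^n\to\R$ such that
\[
f(0)-\inf f\leq1
\quad\mbox{and}\quad
\|\nabla^pf(x)-\nabla^pf(y)\|\leq\|x-y\|^\beta\quad(x,y\in\R^n).
\]
If $T_p(x,s)$ is the Taylor polynomial of degree $p$ of $f\in\calC$ at $x$,
Taylor's theorem gives (see \cite[Lemma~2.1]{CGT18})
\begin{equation}\label{taylor}
\|\nabla^jf(x+s)-\nabla_s^jT_p(x,s)\|\leq\|s\|^{r-j}\qquad(j=0,\ldots,p).
\end{equation}
The usual approximate second-order conditions are
\begin{equation}\label{strong}
\|\nabla f(x)\|\leq\epsilon\quad\mbox{and}\quad\lmin(\nabla^2f(x))\geq-\epsilon.
\end{equation}
In \cite{CGT18}, $x$ is called an $(\epsilon,\delta)$-approximate
second-order-necessary minimizer, for a radius $\delta\in(0,1]$, if
\begin{equation}\label{weak}
\nabla f(x)^Td+\tfrac12d^T\nabla^2f(x)d\geq-\epsilon\,(\delta+\tfrac12\delta^2)
\quad\mbox{whenever }\|d\|\leq\delta.
\end{equation}
Both the second-order algorithm and the slow example of that paper use
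$\delta=1$. Clearly \eqref{strong} implies \eqref{weak}. Adding the inequalities
\eqref{weak} for $d$ and $-d$ shows that \eqref{weak} in turn implies
\begin{equation}\label{curv}
\lmin(\nabla^2f(x))\geq-3\epsilon/\delta.
\end{equation}
We prove upper bounds for \eqref{strong}, and lower bounds for \eqref{weak} or
\eqref{curv}.

Let us recall why $O(\epsilon^{-\nu})$ evaluations suffice in any dimension. If
$s$ is a global minimizer of $T_p(x,s)+2\|s\|^r$, then \eqref{taylor} and the
optimality conditions for this model give
\[
f(x+s)\leq f(x)-\|s\|^r,\quad
\|\nabla f(x+s)\|\leq2r^2\|s\|^{r-1},\quad
\lmin(\nabla^2f(x+s))\geq-2r^2\|s\|^{r-2}.
\]
Each such step therefore either produces a point satisfying \eqref{strong} or
reduces $f$ by at least $(\epsilon/(2r^2))^\nu$.

We now describe the competing algorithms. A set is $\rho$-separated if its
distinct points are at least $\rho$ apart. Given $m\geq0$ and $\Lambda\geq1$, we
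say that a nonempty set $A\subseteq\R^n$ is \emph{$(m,\Lambda)$-thin} if, for all
$0<\rho\leq R$, a $\rho$-separated subset of $A$ has at most $\Lambda(R/\rho)^m$
points in any ball of radius $R$. This is the condition that defines Assouad's
dimension \cite{Ass83}. We have three examples in mind.
\begin{enumerate}
\item A point is $(m,\Lambda)$-thin for all $m$ and $\Lambda$.
\item An affine subspace of dimension $m$ is $(m,3^m)$-thin, by comparison of
volumes.
\item A polynomial curve $\{x(t):t\in\R\}$ of degree $D\geq1$ is
$(1,3n^{3/2}D)$-thin. Indeed, it consists of at most $nD$ arcs on which all
coordinates are monotone. Since $\ell_1$ distances add up along such an arc, at
most $1+2\sqrt nR/\rho$ points of a $\rho$-separated subset of the arc lie in a
ball of radius $R$.
\end{enumerate}
A \emph{deterministic algorithm} selects sets $A_1,A_2,\ldots$, its
\emph{queries}, each as a function of the replies to the previous ones. If it
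stops, it returns a point, which we count as a last query. For the lower bounds,
we only assume that \emph{two functions which agree on an open set containing
$A_k$ give the same reply to the query $A_k$}. The reply may thus contain the
values and all derivatives of $f$ at all points of $A_k$, and hence the global
minimizers of $f$ on $A_k$. For the upper bound, we only use the values and the
first $p$ derivatives on $A_k$. As in \cite{CGT18}, computations which do not
access $f$ are not counted.

The restriction to $q=2$ deserves a comment. For $q\geq3$ and a prescribed
$\delta$, the analogue of \eqref{weak} with the Taylor polynomial of degree $q$
may have no solution at all. To adapt an example from \cite[Section~2]{CGT18},
take a smooth periodic univariate function with two critical points per period,
namely a nondegenerate maximizer and the origin, near which
$f(x)=x^2-2x^3/\delta$. The largest decrease of the Taylor polynomial within
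radius $\delta$ is then a positive, continuous and periodic function of $x$, and
so is bounded away from zero. Two is therefore the highest order for which the
problem with a prescribed radius is always solvable.

\section{An upper bound for small codimensions}\label{upper-s}

In this section, $m\in\{0,\ldots,n-1\}$ and the queries are affine subspaces of
dimension at most $m$. We adapt the trapping technique of \cite{BM24}, in the
version with two parallel cuts of \cite{HZ23}; see \cite{ZSS26} for trapping
under higher-order smoothness. To obtain second-order information, we use
quadratic perturbations, as in the variational principle of Borwein and Preiss
\cite{BP87}. The basic operation is the following.

\begin{lemma}\label{search-l}
Let $f\in\calC$, let $g-f$ be a known quadratic, and let $H$ be a union of at
most $2n$ closed boxes of dimension $n-1$ with sides at most $R$. For any
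$\tau>0$, at most $C(1+R\tau^{-1/r})^{n-m-1}$ queries suffice to find a point
$z\in H$ with $g(z)\leq\min_Hg+\tau$, and to evaluate $f$ and its derivatives at
$z$.
\end{lemma}

\begin{proof}
In each box, place a grid on $n-m-1$ of the coordinates and query the subspaces
obtained by letting the other $m$ vary. The stated number of queries ensures that
every point of $H$ is within $(\tau/3)^{1/r}$ of a queried subspace. By
\eqref{taylor}, we then know a function $\tilde g$ with $|\tilde g-g|\leq\tau/3$
on $H$. Choose $z\in H$ with $\tilde g(z)\leq\inf_H\tilde g+\tau/3$ and query it.
\end{proof}

We call this operation \emph{searching $H$ with accuracy $\tau$}.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
{\bf Algorithm 3.1: Trapping a second-order point}
\begin{description}
\item[Step 0: Initialization.] Set $\mu=\epsilon/(16\sqrt n)$,
$\varrho=(\epsilon/4)^{1/(r-2)}$ and
$J=n\lceil\log_{3/2}(2\sqrt n/\varrho)\rceil$. Query $y=0$.
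\item[Step 1: Find a trap.] Set $Q=y+[-1,1]^n$ and $g=f+\mu\|\cdot-y\|^2$.
Search $\partial Q$ with accuracy $\mu/4$, obtaining $z$. If
$g(z)\leq g(y)+\mu/2$, replace $y$ by $z$ and repeat Step~1.
\item[Step 2: Shrink the trap.] Do the following $J$ times. Let $H_1$ and $H_2$
be the cross-sections of $Q$ which trisect a longest side, of length $R$. Search
$H_1\cup H_2$ with accuracy $\tau=\mu R^2/(72J)$, obtaining $z$, and replace $y$
by $z$ if $g(z)<g(y)$. Add $(\mu/J)\|\cdot-y\|^2$ to $g$. Cut $Q$ along a section
$H_i$ farthest from $y$ and keep the part containing $y$.
\item[Step 3: Termination.] Return a point of $Q$ at which the polynomial
$x\mapsto T_p(y,x-y)$ satisfies \eqref{strong} with $3\epsilon/4$ in place of
$\epsilon$.
\end{description}}}
\end{center}

\begin{theorem}\label{upper-t}
For every $f\in\calC$, Algorithm~3.1 returns a point satisfying \eqref{strong}
after at most $C\epsilon^{-1-(n-m-1)/r}$ queries. The exponent $1+(n-m-1)/r$ is
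smaller than $\nu$ exactly when $n-m<2\nu+1$.
\end{theorem}

\begin{proof}
If Step~1 is repeated, then $f(z)\leq g(z)-\mu\leq f(y)-\mu/2$. This step is thus
executed at most $1+2/\mu$ times. When it ends,
\begin{equation}\label{trap}
y\in Q\quad\mbox{and}\quad g(y)<\min_{\partial Q}g.
\end{equation}
Each pass through Step~2 preserves \eqref{trap}. Indeed, the value $g(y)$ does
not increase and the values of $g$ on the old boundary do not decrease. The new
face is at distance at least $R/6$ from the new $y$, so that the new $g$ is at
least $g(y)-\tau+\mu R^2/(36J)>g(y)$ on this face.

Each pass multiplies a longest side by $2/3$, and so the final box has diameter
at most $\varrho$. By \eqref{trap}, the final $g$ has a local minimizer $x_*$ in
its interior. Now $g-f$ is a sum of squared distances, with total weight $2\mu$,
to points of a cube of diameter $2\sqrt n$ which contains $x_*$. Hence
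\[
\|\nabla f(x_*)\|\leq8\sqrt n\,\mu=\epsilon/2
\quad\mbox{and}\quad
\lmin(\nabla^2f(x_*))\geq-4\mu\geq-\epsilon/2.
\]
By \eqref{taylor}, the gradient and Hessian of the polynomial of Step~3 differ
from those of $f$ by at most $\epsilon/4$ on $Q$. Thus $x_*$ is an acceptable
choice in Step~3, and every acceptable choice satisfies \eqref{strong}.

By Lemma~\ref{search-l}, Step~1 uses at most $C\epsilon^{-1-(n-m-1)/r}$ queries
in total. Since $R\leq2$ and $r>2$, Step~2 uses at most
$CJ(J/\epsilon)^{(n-m-1)/r}$, which obeys the same bound because
$J\leq C(1+|\log\epsilon|)$. The last statement follows from $r(\nu-1)=2\nu$.
\end{proof}

\section{A lower bound matching regularization for large codimensions}
\label{lower-s}

The example of \cite{CGT18} is obtained by interpolating prescribed data along a
known sequence of iterates. Here the queries are not known in advance, and we
need a construction that can be continued whatever the next query is. We first
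develop it for general kernels, as it will be used again in
Section~\ref{inter-s}.

\subsection{Potentials with growing charges}\label{pot-s}

Fix $a,b>0$, $\kappa\geq1$ and $v\in\R^n$, and define
\[
\calL f=\tr\nabla^2f+v^T\nabla f .
\]
A \emph{kernel of width $h\in(0,1]$} for a set $A$ is a positive, infinitely
differentiable function $G$ on $\R^n$ such that
\begin{gather}
G\leq h^{-a}\mbox{ on }\R^n,\qquad G\geq\kappa^{-1}h^{-a}\mbox{ on }A,
\label{K1}\\
\|\nabla^jG\|\leq\kappa\,G\,(1+G^{1/a})^j\qquad(j=1,\ldots,p+1),\label{K2}\\
\calL G\leq-\kappa^{-1}G^{1+1/b}.\label{K3}
\end{gather}
The simplest instance is $G(x)=(h^2+\|x-y\|^2)^{-a/2}$ for $A=\{y\}$, with $v=0$,
$a<n-2$ and $b=a/2$. This is a smoothed Riesz kernel, whose superharmonicity is
classical \cite{Lan72}.

Let $N\geq1$, and let $G_1,\ldots,G_N$ be kernels of width $h=N^{-1/r}$ for sets
$A_1,\ldots,A_N$. Set $\gamma=a/r$, so that $h^{-a}=N^\gamma$. The charge carried
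by a query of age $t$ is
\[
w_0=0,\qquad w_1=\tfrac14N^{-\gamma},\qquad w_t=2\kappa\,(t/N)^\gamma\quad(t\geq2).
\]
With $\zeta=2^{\gamma+3}\kappa$, we have, for all $t\geq1$,
\begin{equation}\label{weights}
\tfrac14(t/N)^\gamma\leq w_t\leq2\kappa(t/N)^\gamma,\qquad
w_t-w_{t-1}\geq c\,\frac{w_t}{t},\qquad
w_{t+1}\leq\zeta w_t.
\end{equation}
The middle inequality is immediate for $t\leq2$, and otherwise follows from
$1-(1-1/t)^\gamma\geq\min(1,\gamma)/t$. We also need the function
\[
\psi(u)=\int_u^1(s-u)\,e^{-1/(1-s)}\,ds\quad(u<1),\qquad\psi(u)=0\quad(u\geq1).
\]
It is infinitely differentiable, convex and nonincreasing, with
$\psi'(\frac12)<0$ and $0\leq\psi\leq1$ on $[0,\infty)$. We finally set $U_0=0$
and, for $k=1,\ldots,N$,
\begin{equation}\label{def}
U_k(x)=\sum_{i=1}^kw_{k-i+1}\,G_i(x),\qquad
F_k(x)=-\frac1N\sum_{\ell=1}^k\psi\big(U_\ell(x)\big).
\end{equation}
Note that $U_k(x)$ increases with $k$, that $-1\leq F_k\leq0$, and that $F_k$
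only involves the first $k$ kernels. Our first observation is that later terms do
not alter earlier replies.

\begin{lemma}\label{freeze-l}
If $i\leq k$, then $F_k=F_i$ on an open set containing $A_i$.
\end{lemma}

\begin{proof}
By \eqref{K1}, the open set $\{w_2G_i>1\}$ contains $A_i$. On this set,
$U_\ell>1$ and hence $\psi(U_\ell)=0$ for every $\ell>i$.
\end{proof}

The $p$-th derivative of a single term $\psi(U_k)/N$ may already have a H\"older
constant of order one. The next lemma shows that these constants do not
accumulate. The reason is that the contribution of the $k$-th term at $x$ is
controlled by the increase $U_k(x)-U_{k-1}(x)$, and vanishes once $U_k(x)$
exceeds one.

\begin{lemma}\label{smooth-l}
There is a constant $C_0\geq1$, independent of $N$ and of the sets $A_i$, such
that, for all $K\leq N$ and $x,y\in\R^n$,
\[
\|\nabla^jF_K(x)\|\leq C_0\quad(j=1,\ldots,p)
\quad\mbox{and}\quad
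\|\nabla^pF_K(x)-\nabla^pF_K(y)\|\leq C_0\|x-y\|^\beta .
\]
\end{lemma}

\begin{proof}
For a given $k$, write
\[
u_i=w_{k-i+1}G_i,\qquad\omega_i=\Big(\frac{N}{k-i+1}\Big)^{1/r}\geq1,\qquad
S_\alpha=\sum_{i=1}^ku_i\,\omega_i^\alpha .
\]
Let $V_k=S_r$ where $U_k\leq1$, and $V_k=0$ elsewhere. The middle inequality in
\eqref{weights} gives $S_r\leq CN(U_k-U_{k-1})$. At any point, the indices $k$
for which $U_k\leq1$ form an initial segment of $\{1,\ldots,N\}$. Summing over
them, we obtain
\begin{equation}\label{telescope}
\frac1N\sum_{k=1}^NV_k\leq C\quad\mbox{on }\R^n.
\end{equation}

Now fix $k$ and consider a point where $U_k=\sum_iu_i\leq1$. There
$G_i\leq1/w_{k-i+1}\leq4\omega_i^a$. Hence \eqref{K2} and H\"older's inequality
yield
\begin{equation}\label{ui}
\|\nabla^ju_i\|\leq Cu_i\,\omega_i^j\quad(j=1,\ldots,p+1),\qquad
S_\alpha\leq V_k^{\alpha/r}\quad(0<\alpha\leq r).
\end{equation}
For $1\leq j\leq p$, the chain rule expresses $\nabla^j[\psi(U_k)]$ as a sum of
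terms
\[
E=\psi^{(\ell)}(U_k)\,\nabla^{j_1}u_{i_1}\otimes\cdots\otimes\nabla^{j_\ell}u_{i_\ell}.
\]
There is one term for each partition of the $j$ arguments into blocks, of sizes
$j_1,\ldots,j_\ell$, and each choice of $i_1,\ldots,i_\ell\in\{1,\ldots,k\}$. Put
$u_E=u_{i_1}\cdots u_{i_\ell}$ and
$\omega_E=\max(\omega_{i_1},\ldots,\omega_{i_\ell})$. Where $U_k>1$, both $E$ and
$\nabla E$ vanish. Where $U_k\leq1$, we have
\begin{equation}\label{terms}
\|E\|\leq Cu_E\,\omega_E^j,\qquad
\|\nabla E\|\leq Cu_E\,\omega_E^j(\omega_E+S_1),\qquad
\sum_Eu_E\,\omega_E^\alpha\leq CS_\alpha\quad(\alpha>0).
\end{equation}
The first two bounds follow from \eqref{ui}, and the third from
$\omega_E^\alpha\leq\omega_{i_1}^\alpha+\cdots+\omega_{i_\ell}^\alpha$ and
$\sum_iu_i\leq1$. As $S_j\leq S_r$, we get $\|\nabla^j[\psi(U_k)]\|\leq CV_k$
everywhere, and \eqref{telescope} proves the first claim.

For the second, take $j=p$ and $\xi=\|x-y\|>0$. Write
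$\nabla^p[\psi(U_k)]=E_++E_-$, where $E_+$ collects the terms with
$\omega_E\geq1/\xi$ and $E_-$ the others. Since the $\omega_E$ are constants,
$E_+$ and $E_-$ are smooth on $\R^n$. For the terms of $E_+$, we have
$\omega_E^p\leq\xi^\beta\omega_E^r$. For those of $E_-$, we have
$\omega_E^p\leq\xi^{\beta-1}\omega_E^{r-1}$. Thus \eqref{terms} and \eqref{ui}
give, where $U_k\leq1$,
\[
\|E_+\|\leq C\xi^\beta V_k,\qquad
\|\nabla E_-\|\leq C\xi^{\beta-1}(S_r+S_{r-1}S_1)\leq C\xi^{\beta-1}V_k,
\]
and the bounds in terms of $V_k$ hold trivially where $U_k>1$. Consequently
\[
\big\|\nabla^p[\psi(U_k)](x)-\nabla^p[\psi(U_k)](y)\big\|
\leq C\xi^\beta\Big[V_k(x)+V_k(y)+\int_0^1V_k\big(x+t(y-x)\big)\,dt\Big].
\]
It remains to sum over $k\leq K$, divide by $N$ and apply \eqref{telescope}.
\end{proof}

We next show that no point is frozen before $\calL F_k$ has become sufficiently
negative there.

\begin{lemma}\label{curv-l}
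For every $x\in A_1\cup\cdots\cup A_N$,
\begin{equation}\label{Z}
\calL F_N(x)\leq-c\,Z_N^{-1/b},\qquad\mbox{where}\quad
Z_N=\sum_{t=1}^N(t/N)^{\gamma-b}.
\end{equation}
\end{lemma}

\begin{proof}
All functions below are evaluated at $x$. If $x\in A_i$, then
$U_i\geq w_1G_i\geq1/(4\kappa)\geq1/(4\zeta)$. There is therefore a smallest
index $K$ with $U_K\geq1/(4\zeta)$. By \eqref{weights} and \eqref{K1},
\[
U_K\leq\zeta U_{K-1}+w_1G_K\leq\tfrac12 .
\]
Since $\psi'\leq0$, $\psi''\geq0$ and $\calL U_k\leq0$, we have, for every $k$,
\[
\calL[\psi(U_k)]=\psi'(U_k)\,\calL U_k+\psi''(U_k)\|\nabla U_k\|^2
\geq|\psi'(U_k)|\,|\calL U_k|\geq0.
\]
Moreover, $|\psi'(U_k)|\geq|\psi'(\frac12)|$ for $k\leq K$. Let
$\sigma_i=(K-i+1)/N$. Discarding the terms with $k>K$ and using \eqref{K3} and
\eqref{weights}, we find that
\begin{equation}\label{energy}
-\calL F_N\geq\frac cN\sum_{i=1}^KG_i^{1+1/b}\sum_{t=1}^{K-i+1}w_t
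\geq c\sum_{i=1}^K\sigma_i^{1+\gamma}G_i^{1+1/b}.
\end{equation}
On the other hand, H\"older's inequality with exponents $(b+1)/b$ and $b+1$ gives
\[
\frac1{8\kappa\zeta}\leq\frac{U_K}{2\kappa}\leq\sum_{i=1}^K\sigma_i^\gamma G_i
\leq\Big(\sum_{i=1}^K\sigma_i^{1+\gamma}G_i^{1+1/b}\Big)^{\frac b{b+1}}
\Big(\sum_{i=1}^K\sigma_i^{\gamma-b}\Big)^{\frac1{b+1}}.
\]
The last sum is at most $Z_N$, and \eqref{Z} follows from \eqref{energy}.
\end{proof}

These three lemmas provide the resisting oracle.

\begin{theorem}\label{oracle-t}
Let $N\geq1$. Consider a deterministic algorithm each of whose possible queries
has a kernel of width $N^{-1/r}$, with the same $a$, $b$, $\kappa$ and $v$. Then
there is an infinitely differentiable $f\in\calC$ with
\begin{equation}\label{bounded}
-1\leq f\leq0\quad\mbox{and}\quad\|\nabla^jf\|\leq1\quad(j=1,\ldots,p)
\end{equation}
such that, at every point $x$ of the first $N$ queries made by the algorithm on
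$f$,
\begin{equation}\label{cases}
\calL f(x)\leq
\begin{cases}
-c\,N^{-(b-\gamma)/b}&\mbox{if }b-\gamma>1,\\
-c\,N^{-1/b}&\mbox{if }b-\gamma<1.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
When the algorithm makes its $k$-th query $A_k$, choose a kernel $G_k$ for $A_k$
and give the reply corresponding to $F_k/C_0$. By Lemmas~\ref{smooth-l} and
\ref{freeze-l}, this function belongs to $\calC$, satisfies \eqref{bounded} and
is consistent with all previous replies. If the algorithm stops after fewer than
$N$ queries, complete the sequence by repeating the last one. Let $f=F_N/C_0$.
Lemma~\ref{freeze-l} and induction on $k$ show that the algorithm, applied to
$f$, receives the same replies and makes the same queries. Finally,
$Z_N\leq CN^{b-\gamma}$ if $b-\gamma>1$ and $Z_N\leq CN$ if $b-\gamma<1$, so that
\eqref{cases} follows from Lemma~\ref{curv-l}.
\end{proof}

\subsection{Slow convergence of all deterministic algorithms}

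To apply Theorem~\ref{oracle-t}, we need kernels for thin sets. For an affine
subspace $A$, the function $(h^2+\dist(x,A)^2)^{-a/2}$ will do. The general case
is proved in the appendix.

\begin{lemma}\label{thin-l}
Let $0<a<n-m-2$, $b=a/2$ and $v=0$. There is a $\kappa$, depending only on $n$,
$m$, $\Lambda$, $a$ and $p$, for which every $(m,\Lambda)$-thin set has a kernel
of every width $h\in(0,1]$.
\end{lemma}

Our main result follows.

\begin{theorem}\label{main-t}
Let $p\geq2$, $\beta\in(0,1]$ and $n-m>2\nu+2$. There is a constant $c_*>0$,
depending only on $n$, $m$, $\Lambda$, $p$ and $\beta$, with the following
property. For every $N\geq1$ and every deterministic algorithm with
$(m,\Lambda)$-thin queries, there is an infinitely differentiable $f\in\calC$
satisfying \eqref{bounded} such that
\[
\lmin(\nabla^2f(x))\leq-c_*N^{-1/\nu}
\]
at every point $x$ of the first $N$ queries. Hence any such algorithm which
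returns a point satisfying \eqref{weak}, or merely \eqref{curv}, for all
$f\in\calC$ needs at least
\[
\Big(\frac{c_*\delta}{3\epsilon}\Big)^{\frac{p+\beta}{p+\beta-2}}
\]
queries in the worst case.
\end{theorem}

\begin{proof}
Choose $a\in(2\nu,n-m-2)$, $b=a/2$ and $v=0$. Then
\[
b-\gamma=a\Big(\frac12-\frac1r\Big)=\frac a{2\nu}>1
\quad\mbox{and}\quad\frac{b-\gamma}b=\frac1\nu .
\]
Lemma~\ref{thin-l} and Theorem~\ref{oracle-t} give
$n\,\lmin(\nabla^2f(x))\leq\tr\nabla^2f(x)\leq-cN^{-1/\nu}$ on the first $N$
queries. If the algorithm always succeeds within $N$ queries, the returned point
is one of them, and \eqref{curv} forces $c_*N^{-1/\nu}\leq3\epsilon/\delta$.
\end{proof}

Some comments are in order.
\begin{enumerate}
\item Together with the upper bound recalled in Section~\ref{model-s}, the
theorem shows that the deterministic complexity of \eqref{strong}, and that of
\eqref{weak} for fixed $\delta$, is of exact order $\epsilon^{-\nu}$. For
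$\beta=1$ and integer $m$, this holds when $n-m\geq9$ if $p=2$, when $n-m\geq7$
if $p=3$, when $n-m\geq6$ if $p\in\{4,5\}$, and when $n-m\geq5$ if $p\geq6$.
\item The theorem covers the global linesearches left aside in \cite{CGT18}, and
much more expensive operations. For Lipschitz Hessians and any fixed $n\geq9$,
even the ability to minimize $f$ globally over all but nine of the variables at
unit cost, these nine being chosen anew each time, does not improve on the order
$\epsilon^{-3}$.
\item Replacing $f$ by $\Delta f((L/\Delta)^{1/r}x)$, for positive numbers $L$
and $\Delta$, gives a function with H\"older constant $L$ and initial optimality
gap at most $\Delta$. For $\delta=1$, the lower bound becomes a multiple of
$\Delta L^{2/(r-2)}\epsilon^{-\nu}$.
\item As in \cite{CGT18}, the function depends on the accuracy, but its range is
bounded independently of it. It also depends on the algorithm, and the argument
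gives no lower bound for randomized methods.
\end{enumerate}

\section{Lower bounds in intermediate dimensions}\label{inter-s}

The second case of \eqref{cases} applies below the threshold of
Theorem~\ref{main-t}. We take $\delta=1$ in this section.

\begin{theorem}\label{sub-t}
Let $2<n-m\leq2\nu+2$ and $0<b<(n-m-2)/2$. Every deterministic algorithm with
$(m,\Lambda)$-thin queries needs at least $c\,\epsilon^{-b}$ queries, in the
worst case over $\calC$, to return a point satisfying \eqref{curv}. In
particular, no exponent smaller than $\nu$ is possible if $n-m=2\nu+2$.
\end{theorem}

\begin{proof}
Take $a=2b<2\nu$ and $v=0$, so that $b-\gamma=a/(2\nu)<1$. By Lemma~\ref{thin-l}
and Theorem~\ref{oracle-t}, success within $N$ queries requires
$cN^{-1/b}\leq3n\epsilon$.
\end{proof}

So far we have ignored the gradient. For ordinary evaluations, taking it into
account improves the exponent. We use $v=2e_n$ and the following kernels, which
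are also constructed in the appendix.

\begin{lemma}\label{drift-l}
Let $0<a<n-2$, $a/2\leq b\leq a$, $b<(n-1)/2$ and $v=2e_n$. There is a $\kappa$,
depending only on $n$, $a$, $b$ and $p$, for which every point has a kernel of
every width $h\in(0,1]$.
\end{lemma}

\begin{theorem}\label{drift-t}
Let $3\leq n\leq2\nu+2$ and
\[
0<b<b_*=\min\Big[\frac{n-1}2,\;1+\frac{n-2}r\Big].
\]
Every deterministic algorithm whose queries are points needs at least
$c\,\epsilon^{-b}$ queries, in the worst case over $\calC$, to return a point
satisfying \eqref{weak} with $\delta=1$.
\end{theorem}

\begin{proof}
The restrictions on $n$ give $(n-2)/2\leq b_*\leq n-2$. Let $a=(n-2)b/b_*$. Then
the assumptions of Lemma~\ref{drift-l} hold, and $b\leq b/b_*+a/r<1+\gamma$. By
Theorem~\ref{oracle-t}, an algorithm which always stops within $N$ queries
returns, for some $f\in\calC$, a point $x$ with $\calL f(x)\leq-cN^{-1/b}$.
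Suppose that \eqref{weak} holds at $x$. Taking $d=e_n$ gives
$\partial_n^2f(x)+2\partial_nf(x)\geq-3\epsilon$, while \eqref{curv} gives
$\partial_i^2f(x)\geq-3\epsilon$ for $i<n$. Thus $\calL f(x)\geq-3n\epsilon$, and
the bound on $N$ follows.
\end{proof}

When the second term attains the minimum, $b_*$ is the exponent that
Theorem~\ref{upper-t} gives in dimension $n-1$. The lower and upper bounds then
differ by one dimension, as Table~\ref{table} shows.

\section{Summary, further comments and open questions}\label{concl-s}

We have shown that the $O(\epsilon^{-\nu})$ bound of \cite{CGT18} for
unconstrained second-order points is optimal among deterministic algorithms in
every fixed dimension $n>2\nu+2$. It remains optimal when global searches over
subspaces or other thin sets are allowed, provided their codimension exceeds
$2\nu+2$. Some condition of this kind is necessary, since the exponent can be
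lowered when the codimension is less than $2\nu+1$. In particular, the sharpness
of the bound for AR$p$ in every dimension does not extend to all algorithms.

We have not decided whether the exponent is optimal for the one integer
codimension in $[2\nu+1,2\nu+2)$, nor found the exact exponents below it. Our
construction controls the trace of the Hessian, whereas a single negative
eigenvalue would suffice, and closing the gap seems to require a construction
which exploits this freedom. Other questions not addressed here are the best
dependence of $c_*$ on $n$ when $n-m$ is fixed, and the effect of global searches
on first-order complexity, on randomized methods and on constrained problems.

\appendix
\section{Construction of the kernels}

The constants in this appendix do not depend on $h$ or on $\kappa$.

\begin{proof}[Proof of Lemma~\ref{thin-l}]
Choose $\alpha\in(m+a,n-2)$ and let $\varphi(z)=(1+\|z\|^2)^{-\alpha/2}$. Then
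$\|\nabla^j\varphi(z)\|\leq C_j(1+\|z\|)^{-\alpha-j}$ for all $j\geq0$, where
$C_j$ denotes a constant that may also depend on $j$, and
\begin{equation}\label{lapphi}
\tr\nabla^2\varphi(z)
=-\alpha\,(1+\|z\|^2)^{-\alpha/2-2}\big(n+(n-2-\alpha)\|z\|^2\big)<0.
\end{equation}
Let $A$ be $(m,\Lambda)$-thin. For $\ell\geq0$, let $\rho_\ell=2^\ell h$ and let
$Y_\ell$ be a maximal $\rho_\ell$-separated subset of $A$. Define
\[
\tilde G(x)=\sum_{\ell\geq0}\rho_\ell^{-a}\sum_{y\in Y_\ell}
\varphi\Big(\frac{x-y}{\rho_\ell}\Big).
\]
Fix $x$, and write $d=\dist(x,A)$ and $D_\ell=1+d/\rho_\ell$. For $y\in Y_\ell$,
the quantity $1+\|x-y\|/\rho_\ell$ is at least $D_\ell$. For each $i\geq0$, it
lies in $[2^iD_\ell,2^{i+1}D_\ell)$ for at most $\Lambda(2^{i+1}D_\ell)^m$ such
points. As $\alpha>m$, summing over $i$ gives
\[
\sum_{y\in Y_\ell}\big(1+\|x-y\|/\rho_\ell\big)^{-\alpha-j}
\leq C_jD_\ell^{m-\alpha-j}.
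\]
The norms of the $j$-th derivatives of all terms of $\tilde G$ therefore add up
to at most
\begin{equation}\label{Gupper}
C_j\sum_{\ell\geq0}\rho_\ell^{\alpha-m-a}(\rho_\ell+d)^{m-\alpha-j}
\leq C_j(h+d)^{-a-j}.
\end{equation}
To obtain this inequality, bound the terms with $\rho_\ell\leq h+d$ by
$\rho_\ell^{\alpha-m-a}(h+d)^{m-\alpha-j}$ and the others by $\rho_\ell^{-a-j}$,
and sum the two geometric series. Each majorant
$(1+\|x-y\|/\rho_\ell)^{-\alpha-j}$ changes by a bounded factor when $x$ moves by
at most $h$. The differentiated series thus converge locally uniformly,
$\tilde G$ is infinitely differentiable, and \eqref{Gupper} bounds
$\|\nabla^j\tilde G(x)\|$.

Now choose $\ell$ with $h+d\leq\rho_\ell<2(h+d)$. By maximality, some
$y\in Y_\ell$ satisfies $\|x-y\|\leq2\rho_\ell$. All terms of $\tilde G$ are
positive and, by \eqref{lapphi}, their Hessians have negative trace. Keeping only
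the term indexed by $\ell$ and $y$, we get
\[
\tilde G(x)\geq c\,(h+d)^{-a}\quad\mbox{and}\quad
\tr\nabla^2\tilde G(x)\leq-c\,(h+d)^{-a-2}.
\]
A suitable constant multiple $G$ of $\tilde G$ thus satisfies
$c(h+d)^{-a}\leq G\leq(h+d)^{-a}$, and hence also
$\|\nabla^jG\|\leq CG^{1+j/a}$ for $j\leq p+1$ and
$\tr\nabla^2G\leq-cG^{1+2/a}$. This gives \eqref{K1}--\eqref{K3} for large enough
$\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{drift-l}]
By translation, we may take $A=\{0\}$. For a constant $B\geq1$ to be chosen, let
\[
z=\sqrt{h^2+\|x\|^2},\qquad
\pi(z)=z^{-a}+Bz^{-b},\qquad
\Phi(z)=e^{-z}\pi(z),\qquad
G(x)=\frac{e^{-x_n}\Phi(z)}{1+B}.
\]
Since $|x_n|\leq z$, we have
\begin{equation}\label{Gsize}
G\leq\frac{\pi(z)}{1+B}\ \mbox{ everywhere},\qquad
G\geq\frac{e^{-2}z^{-a}}{1+B}\ \mbox{ if }z\leq1.
\end{equation}
As $z\geq h$, $h\leq1$ and $b\leq a$, this proves \eqref{K1}. The bounds
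$\|\nabla^jz\|\leq Cz^{1-j}$ and $|\Phi^{(j)}(z)|\leq C\Phi(z)(1+1/z)^j$ and the
chain rule give $\|\nabla^jG\|\leq CG(1+1/z)^j$ for $j\leq p+1$. By
\eqref{Gsize}, $1+1/z\leq C(1+G^{1/a})$, and \eqref{K2} follows.

For any smooth $u$, we have $\calL(e^{-x_n}u)=e^{-x_n}(\tr\nabla^2u-u)$. Because
$\Phi'\leq0\leq\Phi''$,
\[
\tr\nabla^2[\Phi(z)]
=\frac{\|x\|^2}{z^2}\,\Phi''(z)+\Big(n-\frac{\|x\|^2}{z^2}\Big)\frac{\Phi'(z)}z
\leq\Phi''(z)+\frac{n-1}z\,\Phi'(z).
\]
Expanding the derivatives, we find that $(1+B)\,\calL G\leq-e^{-x_n-z}W(z)$,
where
\[
W(z)=a(n-2-a)z^{-a-2}+(n-1-2a)z^{-a-1}+Bb(n-2-b)z^{-b-2}+B(n-1-2b)z^{-b-1}.
\]
All coefficients are positive, except possibly the second. For every $\eta>0$,
separating the cases $z\leq\eta$ and $z>\eta$ shows that
$z^{-a-1}\leq\eta z^{-a-2}+\eta^{b-a}z^{-b-1}$. We may thus choose $\eta$ small,
and then $B$ large, so that $(|n-1-2a|+1)z^{-a-1}$ is at most half the sum of the
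first and last terms of $W$. Then $W(z)\geq c\,\pi(z)(z^{-2}+z^{-1})$, and hence
\[
\calL G\leq-c\,G\,(z^{-2}+z^{-1}).
\]
Finally, \eqref{Gsize} and $1\leq a/b\leq2$ give
$G^{1/b}\leq C(z^{-a/b}+z^{-1})\leq C(z^{-2}+z^{-1})$, which proves \eqref{K3}.
\end{proof}

\end{document}
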